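# Overcoming the Distance Effect: Learning Exponentially Small Effects of Distant Causes from Quadratically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** The influence of a cause on a functional dynamic target fades as the causal path grows longer. We determine the statistical cost of this distance effect. The model is an arbitrary discrete Bayesian network of bounded in-degree whose positive conditional probability tables receive a Gaussian perturbation of size $\sigma$. When the graph is known, the effect curve of a cause at distance $m$ can be estimated to *relative* error $\varepsilon$, with probability $1-\delta$, from $O(m^2/(\sigma\varepsilon\delta)^2)$ observations. This rate is optimal in all four parameters and does not depend on the number of paths, variables or time points. When only a causal order is known, a bias-corrected screening algorithm attains the same rate up to a squared logarithm, even though many edges may be undetectable. In contrast, with random tables on any graph, every test based on the cause and the target alone needs exponentially many observations in $m$, even in a randomized experiment. Neither strong faithfulness nor a minimal edge strength among the potential factors is assumed.

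**Keywords:** distance effect; functional dynamic target; indirect causes; screening method; relative error; smoothed analysis

## 1. Introduction

Many studies look for the variables that drive a growth curve or another outcome recorded over time. Zhao, Yang and He [1] modeled such a functional dynamic target as a sink of a Bayesian network. They observed that screening by marginal association loses causes that are far from the target, and they called this the *distance effect*. Their remedy is to move backward from the target one neighborhood at a time, as in earlier local methods [2,3]. Its guarantee assumes that every test is correct, so it does not say whether the distance effect disappears in finite samples.

We ask how many observations are needed to see what a cause at distance $m$ does to the target. For a distant cause, the zero curve is already an excellent estimate in absolute terms, yet it says nothing about the direction, shape or size of the effect. The meaningful criterion is therefore relative error. This raises three difficulties.

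First, the available guarantees are additive. Recent local algorithms find efficient adjustment sets [4,5], but an adjusted mean has error of order $n^{-1/2}$. Bhattacharyya et al. [6] learn interventional marginals in total variation at this rate. For an effect of size $e^{-cm}$, these bounds require exponentially many observations. Measuring mediators is known to improve precision and power [7–10], but those results concern fixed graphs.

Second, the effect is a complicated function of the mechanisms. Along a chain it is a product. In a general graph it is a polynomial whose degree may be close to the number of variables, with exponentially many terms of both signs. Polynomials are known to be stable in relative terms near a Gaussian point. This theory includes Kane's rotation argument [11], local hyperconcentration [12,13], and a gradient bound that is linear in the degree [14]. We build on these ideas, but need a bound in which the degree does not appear.

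Finally, the graph cannot be recovered at the desired sample size. Strong faithfulness is restrictive for random parameters [15], and a large network may contain many undetectable edges. One false edge can create a shortcut that overwhelms the effect, while the biases caused by omitting weak edges can accumulate.

We address these difficulties in a smoothed model in the sense of Spielman and Teng [16]. Our results are as follows.

- With random tables, the distance effect is exponential on every graph (Theorem 1).
- A bounded multi-affine function is stable in relative terms under martingale perturbations of a Gaussian point, whatever its degree (Theorem 2).
- For a known graph, $\Theta(m^2/(\sigma\varepsilon\delta)^2)$ observations are sufficient and, in the worst case over graphs, necessary (Theorems 3 and 4).
- For an unknown graph with a known causal order, the same rate holds up to a squared logarithm (Theorem 5).

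To our knowledge, these are the first relative-error guarantees on general graphs with a sample size polynomial in the distance.

## 2. Preliminary

Let $X_1,\dots,X_p$ be the potential factors, where $X_j$ has levels $1,\dots,K_j$ and $2\le K_j\le K$. Let $\mathbf Y\in\mathbb R^q$ be the target. Let $\mathcal G$ be a directed acyclic graph on these variables in which $\mathbf Y$ has no children and every vertex has at most $d\ge1$ parents. The variables are numbered so that parents precede children, and $\mathbf Y$ is vertex $p+1$. We write $Pa(j)$ for the parents of vertex $j$. A variable is a *cause at distance $m$* if its shortest directed path to $\mathbf Y$ has $m$ edges.

A *table* for $X_j$ on a set $S$ is a real array $\theta_j(k\mid u)$ with one row for each configuration $u$ of $S$, each row summing to one. We identify it with its *free entries*, those with $k<K_j$. A table on a subset of $S$ is also regarded as a table on $S$. Given $\eta>0$, a table is *admissible* if all its entries, free or not, are at least $\eta$.

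The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A vector-valued function of $z=(z_1,\dots,z_p)$ is *block-affine* if it is affine in each vector $z_j$ when the others are fixed. It has an expansion $f(z)=\sum_T f_Tz^T$ over sets $T$ of scalar coordinates. We write $\partial_T$ for the corresponding mixed derivative.

## 3. The Smoothed Causal Graphical Model of a Functional Dynamic Target

**Definition 1.** *Fix $\eta\in(0,1/4]$, $\gamma\in(0,1]$ and $\nu>0$. Put $M=(p+1)K^{d+1}$, and let $\sigma>0$ be small enough that*
$$a:=\frac{\eta}{K\sigma}\ge3\sqrt{\log(4M)}.$$
*A smoothed causal graphical model on $\mathcal G$ satisfies two conditions.*

1. *The factors form a causal Bayesian network with free entries $\theta=\theta^0+\sigma Z$. The base tables $\theta^0$ are arbitrary, with all entries at least $2\eta$. The coordinates of $Z$ are independent standard Gaussians conditioned to lie in $[-a,a]$.*
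2. *When $Pa(\mathbf Y)=u$, we have $\mathbf Y=\mu_u+e$. The error $e$ is a centered Gaussian vector, independent of everything else, with $E\|e\|^2\le\nu^2$. The mean curves are deterministic or random, are independent of $Z$, and satisfy $\|\mu_u\|\le1$ and*
$$P\Big(\Big\|\sum_uw_u\mu_u\Big\|<\lambda\gamma\|w\|\Big)\le\lambda\quad\text{whenever }\lambda>0\text{ and }\sum_uw_u=0.\tag{1}$$

The perturbed tables are always admissible. The restriction on $\sigma$ allows any value up to order $1/\sqrt{\log p}$. The errors may be arbitrarily correlated over time.

Condition (1) holds, for some $\gamma$, for fixed curves that are affinely independent. It also holds if the values of the curves at one time point are independent with bounded densities, which covers scalar targets. It excludes curves that are exactly additive in two or more parents.

The tables and curves are drawn once, and then $n$ independent observations are collected. Probabilities refer to both steps. The constants $C,c,C_1,c_1$ depend only on $(K,d,\eta,\gamma,\nu)$, and $C,c$ may change from line to line.

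Fix a factor $X_i$ and two distinct levels $x,x'$. By the truncated factorization [17], its *effect curve* is
$$\tau=E[\mathbf Y\mid do(X_i=x)]-E[\mathbf Y\mid do(X_i=x')]=\sum_uw_u(\theta)\mu_u,\tag{2}$$
where the expectations are taken given the tables and curves, and
$$w_u(\theta)=\sum_{v:\ v_{Pa(\mathbf Y)}=u}\big(1\{v_i=x\}-1\{v_i=x'\}\big)\prod_{j\ne i}\theta_j(v_j\mid v_{Pa(j)}).\tag{3}$$

Formula (3) makes sense for all real tables and is block-affine in them. Summing out variables in reverse order shows that $\sum_uw_u=0$, and that $w=0$ if $X_i$ is not a cause. If $X_i$ is a cause, then $\tau\neq0$ almost surely by Lemma A2. All proofs are in Appendix A.

## 4. Variable Screening and the Distance Effect

For fixed tables, redundant paths can preserve a signal over long distances, and classical decay bounds require enough noise relative to the in-degree [18]. Random tables need no such condition.

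**Theorem 1.** *Suppose that the rows of the base tables are drawn independently, with a common distribution within each table. For every graph $\mathcal G$ and every cause at distance $m$,*
$$E\|w(\theta)\|^2\le2(1-\eta)^{m-1}.$$
*Consider a randomized experiment that records $n$ values of $\mathbf Y$ under each of $do(X_i=x)$ and $do(X_i=x')$. Every level-$\alpha$ test of equality of the two distributions rejects with probability at most*
$$\alpha+nK^{d/2}(1-\eta)^{(m-1)/2}.$$

Thus no choice of marginal test statistic removes the distance effect. The intermediate variables have to be used.

## 5. A Local Estimator for a Known Graph

Estimate each table by its empirical conditional frequencies $\hat\theta_j$, and each curve by its cell mean $\hat\mu_u$. Empty cells receive arbitrary values. The plug-in estimator is
$$\hat\tau=\sum_uw_u(\hat\theta)\hat\mu_u .$$

**Example 1.** *On a binary chain with all base entries equal to $1/2$, the effect is proportional to a product of $m-1$ contrasts, each of order $\sigma$. The product is exponentially small, but its smallest factor is only of order $\sigma/m$. That factor becomes visible when $n$ is of order $m^2/\sigma^2$.*

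We show that no graph is harder than the chain, up to constants. The main tool replaces the degree of a polynomial by its typical logarithmic size.

**Theorem 2.** *Let $f:\mathbb R^N\to\mathbb R^J$ be a nonzero block-affine function with $\|f\|\le2$ on $[-a,a]^N$, where $a\ge3$. Let $Z$ be an untruncated standard Gaussian vector, and put*
$$H(f)=\frac{1+E\log(2/\|f(Z)\|)}{\log a}.$$
*Let $\Delta=(\Delta_1,\dots,\Delta_p)$ be adapted to a filtration $(\mathcal F_j)$ for which $Z$ is $\mathcal F_0$-measurable. Suppose that, for some $s\in(0,1]$,*
$$E[\Delta_j\mid\mathcal F_{j-1}]=0,\qquad E[\Delta_j\Delta_j^\top\mid\mathcal F_{j-1}]\preceq sI.\tag{4}$$
*Then there is an absolute constant $C_0$ such that, for all $\varepsilon\in(0,1]$,*
$$P\big(\|f(Z+\Delta)-f(Z)\|>\varepsilon\|f(Z)\|\big)\le C_0H(f)\sqrt s/\varepsilon .$$

One causal path of length $m$ forces $H\le Cm$, whatever the other paths do (Lemma A2). The errors of the empirical tables satisfy (4) when the columns of the data are revealed in causal order. Together these facts give the first main result.

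**Theorem 3.** *In every smoothed causal graphical model, for every cause at distance $m$ and every $\varepsilon\in(0,1]$,*
$$P\big(\|\hat\tau-\tau\|>\varepsilon\|\tau\|\big)\le\frac{Cm}{\varepsilon\sigma\sqrt n}.$$

For the largest permitted $\sigma$ and fixed accuracy and confidence, $n=O(m^2\log p)$ suffices. In the setting of Theorem 1, the estimator therefore resolves effects of size $\exp(-c\sqrt{n/\log p})$.

Only the subgraph on the ancestors of $\mathbf Y$ is used. It may be supplied by a structure learner run on the same data, in which case the probability that this directed subgraph is wrong is added to the bound.

The bound is optimal.

**Theorem 4.** *Let $m\ge2$ and $0<\varepsilon\le1/4$. Consider the binary chain $X_1\to\dots\to X_m\to\mathbf Y$ with all base entries equal to $1/2$ and two known, distinct mean curves. Every estimator $\tau^*$ of the effect of $X_1$ satisfies*
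$$P\big(\|\tau^*-\tau\|>\varepsilon\|\tau\|\big)\ge c\min\Big\{1,\frac{m}{\varepsilon\sigma\sqrt n}\Big\}.$$

Computing $\hat\tau$ is an inference problem, which is polynomial when the moral graph has bounded treewidth. Approximate inference is hard in general [19], and smoothing does not remove that hardness.

**Proposition 1.** *Let $K=2$ and $d=4$, and let $\eta$ be a sufficiently small absolute constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time estimator satisfies the bound of Theorem 3 on all graphs.*

## 6. A Screening-Based and Local Algorithm for an Unknown Graph

Now suppose that only the order of the variables is known. Some information on directions is necessary, since $X_1\to X_2\to\mathbf Y$ and $X_1\leftarrow X_2\to\mathbf Y$ define the same observational model. Given $\delta\in(0,1)$, put
$$L=\log(4M/\delta),\qquad t=C_1\sqrt{L/n},\qquad \Omega=c_1/t,\qquad n_0=n\eta^{2d}/2,$$
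where $C_1$ is large and $c_1\le1$ is small. The data are *balanced before $j$* if every configuration of every set of at most $2d$ predecessors of $j$ occurs at least $n_0$ times.

**Screening.** For a set $A$ of at most $2d$ predecessors of $j$, let $\hat\theta_{j,A}$ be the empirical table of $X_j$ on $A$. We compare rows in the maximum norm of their free entries. For $\mathbf Y$, the rows are mean curves and we use the Euclidean norm.

A set $T$ of at most $d$ predecessors *passes* if, for every such $A\supseteq T$, any two rows of $\hat\theta_{j,A}$ whose configurations agree on $T$ are within $2t$. Let $\hat S_j$ be the intersection of all passing sets, or the empty set if none passes. With high probability this rule selects no false parent. It may omit weak parents.

**Bias correction.** Omitting weak parents biases the estimated tables, which violates (4). However, the bias only has to vanish after averaging over a small part of the Gaussian perturbation. Such averaging removes high frequencies, so it is enough to cancel the low frequencies of the bias as a function of the table. This is possible because the tables with a weak parent form a thin set. The idea is related to the recovery of band-limited signals with missing segments [20].

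Fix $j\le p$ and condition on the earlier columns, assumed balanced. Let $S$ be a set of at most $d$ predecessors and $\vartheta$ an admissible table on $S$. Write $E_\vartheta$ for expectation when column $j$ is drawn from $\vartheta$. This expectation involves no unknown quantity. Let $\mathcal A_\vartheta$ be the event that
$$\|\hat\theta_{j,A}-\vartheta\|_\infty\le t\quad\text{for all predecessor sets }A\supseteq S\text{ with }|A|\le2d .$$

We define corrections $\chi_S$, which map tables on $S$ to increments of their free entries, by induction on $|S|$. The corrected table is
$$\tilde\theta_j=\hat\theta_{j,\hat S_j}+\chi_{\hat S_j}(\hat\theta_{j,\hat S_j}).\tag{5}$$
On $\mathcal A_\vartheta$ the set $S$ passes, so $\hat S_j\subseteq S$. Suppose that the corrections for proper subsets of $S$ are defined. For a candidate $\chi$, used as $\chi_S$ in (5), put
$$(D\chi)(\vartheta)=E_\vartheta\big[(\vartheta+\chi(\vartheta)-\tilde\theta_j)1_{\mathcal A_\vartheta}\big]$$
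if $\vartheta$ is admissible, and $(D\chi)(\vartheta)=0$ otherwise.

Fix an even Schwartz function $Q$ on $\mathbb R$ whose Fourier transform equals one on $[-1,1]$, and let $Q_\Omega(y)=\prod_l\Omega Q(\Omega y_l)$. We define $\chi_S$ as the solution of
$$\chi=Q_\Omega*D\chi.\tag{6}$$
Lemma A4 shows that there is a unique bounded Lipschitz solution, and that iteration converges to it.

---

**Algorithm 1** Screening and bias-corrected local estimation

**Require:** the data, a causal order, and $d,\eta,\nu,\delta$.
**Ensure:** an effect curve for every factor and pair of levels.

1. If the data are not balanced before $p+1$, return zero curves.
2. Compute $\hat S_j$ for $j=1,\dots,p+1$.
3. For $j\le p$, solve (6) for the subsets of $\hat S_j$ and compute $\tilde\theta_j$ by (5).
4. Compute the cell means $\hat\mu_u$ of $\mathbf Y$ on $\hat S_{p+1}$.
5. Return $\tilde\tau=\sum_uw_u(\tilde\theta)\hat\mu_u$, using (3) with the parent sets $\hat S_j$.

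---

The algorithm does not use $\sigma$, $m$ or the base tables.

**Theorem 5.** *The following statements hold in every smoothed causal graphical model.*

1. *If $n\ge CL$, then with probability at least $1-\delta$, Algorithm 1 returns exactly the zero curve for all noncauses simultaneously.*
2. *For every cause at distance $m$ and every $\varepsilon\in(0,1]$, we have $P(\|\tilde\tau-\tau\|>\varepsilon\|\tau\|)\le\delta$ as soon as*
$$n\ge C\,\frac{m^2L^2}{\sigma^2\varepsilon^2\delta^2}.$$

For the largest permitted $\sigma$ and fixed $\varepsilon,\delta$, this is $n=O(m^2\log^3p)$. By Theorem 4, the bound is optimal up to the factor $L^2$.

The theorem does not rely on recovering the graph. In a binary network with uniform base tables and one parent per vertex, a proportion of order $1/(\sigma\sqrt n)$ of the edges have contrast below $n^{-1/2}$. When $p$ is large, there are many such edges.

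## 7. Discussion and Conclusions

The distance effect costs exponentially many observations when only the cause and the target are used. It costs $\Theta(m^2)$ observations when the intermediate mechanisms are fitted. The quadratic rate holds on every graph of bounded in-degree and, up to logarithms, when the graph is unknown and cannot be recovered. This gives a finite-sample form to the expectation in [1] that local learning escapes the distance effect. Proposition 1 shows that a computational cost remains.

We assume positive tables, condition (1), no hidden variables and a known causal order. The guarantees average over the Gaussian perturbation and do not hold for every fixed table. Algorithm 1 establishes a sample size, and we have not optimized its constants or running time. It remains open whether the factor $L^2$ is necessary, and what the optimal rate is under other perturbation laws.

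## Appendix A

### Appendix A.1

We use the following elementary fact twice. If $U\ge0$ and $P(U>\lambda)\le A/\lambda$ for all $\lambda>0$, then
$$E\min(1,U^2)\le\int_0^1Ay^{-1/2}\,dy=2A.\tag{A1}$$

The first lemma is a local form of the classical weak-type estimate for logarithmic derivatives; compare [21].

**Lemma A1.** *Let $\varphi$ be entire and real on $\mathbb R$, with $\varphi(0)\neq0$. Put $h=\log(\max_{|\zeta|\le1}|\varphi(\zeta)|/|\varphi(0)|)$. For $\lambda>0$, the set of $y\in[-1/4,1/4]$ with $|\varphi'(y)|>\lambda|\varphi(y)|$ has measure at most $27h/\lambda$.*

**Proof of Lemma A1.** We may assume $\lambda\ge50h$, since the interval has length $1/2$. By Jensen's formula, $\varphi$ has $k\le h/\log2$ zeros $\zeta_l$ in $|\zeta|\le1/2$. Put
$$B(\zeta)=\prod_l\frac{\zeta-\zeta_l}{1-\bar\zeta_l\zeta},\qquad\psi=\varphi/B .$$
The function $h+\log|\varphi(0)|-\log|\psi|$ is nonnegative and harmonic on $|\zeta|<1/2$, and is at most $h$ at zero. Harnack's inequality bounds it by $3h$ on $|\zeta|\le1/4$. The gradient estimate on discs of radius $1/4$ then gives $|\psi'/\psi|\le24h$ there. Also $\sum_l|\bar\zeta_l/(1-\bar\zeta_ly)|\le4k/7\le h$. Since $\varphi'/\varphi$ is real on the interval,
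$$|\varphi'(y)/\varphi(y)|\le|\operatorname{Re}F(y)|+25h,\qquad F(\zeta)=\sum_l\frac1{\zeta-\zeta_l}.$$

Conjugating a zero does not change $\operatorname{Re}F$ on $\mathbb R$, so we may take $\operatorname{Im}\zeta_l\le0$ in $F$. Then $V=\log|1+2iF/\lambda|$ is nonnegative and harmonic in the upper half-plane, and $rV(ir)\to2k/\lambda$ as $r\to\infty$. A nonnegative harmonic function dominates the Poisson integral of its boundary values, so $\int_{\mathbb R}V\le2\pi k/\lambda$. Where $|\operatorname{Re}F|>\lambda/2$, we have $V\ge\frac12\log2$. That set therefore has measure at most $4\pi h/(\lambda\log^22)\le27h/\lambda$. □

**Lemma A2.** *Let $X_i$ be a cause at distance $m$ and let $\rho\in[1/2,1]$. Put $f(z)=w(\theta^0+\rho\sigma z)$ and $f_\mu=\sum_uf_u\mu_u$, where $f_u$ denotes the $u$th coordinate. Both functions are bounded by $2$ on $[-a,a]^N$. Moreover $H(f)\le Cm$ and $E_\mu H(f_\mu)\le Cm$.*

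**Proof of Lemma A2.** On the cube, $w$ is a difference of two probability vectors. This gives the first claim.

Next, for any affine vector function $\ell$, any point $z^*$ and a standard Gaussian $Z$,
$$E\log\|\ell(Z)\|\ge\log\|\ell(z^*)\|-2-\log(1+\|z^*\|).\tag{A2}$$
To see this, project on the direction of $\ell(z^*)$, so that $\ell(z)=\alpha+\langle\beta,z\rangle$ is scalar. Put $A=\max(|\alpha|,\|\beta\|)\ge|\ell(z^*)|/(1+\|z^*\|)$. The case $\beta=0$ is trivial. Otherwise $\ell(Z)/A$ is Gaussian with variance one or with mean $\pm1$, and in either case its density is at most $1/2$ on $[-1/2,1/2]$. Hence $P(|\ell(Z)|\le\lambda A)\le2\lambda$ for all $\lambda>0$. Integrating gives $E\log(A/|\ell(Z)|)\le2$, which proves (A2).

Take a directed path $X_i=V_0\to\dots\to V_{m-1}\to\mathbf Y$. Give $V_1,\dots,V_{m-1}$ the following deterministic tables. The variable $V_1$ equals $1$ if $X_i=x$, and equals $2$ otherwise. Each later variable equals $1$ if its predecessor on the path does, and equals $2$ otherwise. Whatever the other real tables are, the coordinates of $w$ with $V_{m-1}=1$ then sum to one. For $m=1$, use the coordinates with $X_i=x$. Hence $\|w\|\ge K^{-d/2}$.

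Each deterministic table corresponds to a block value with $\|z^*\|\le2K^{(d+1)/2}/\sigma\le Ca$. Applying (A2) to the $m-1$ blocks in turn gives
$$E\log(2/\|f(Z)\|)\le Cm\log a .$$
Finally, (1) gives $E_\mu\log(\|f(z)\|/\|f_\mu(z)\|)\le1+\log(1/\gamma)$ whenever $f(z)\ne0$. □

### Appendix A.2

**Proof of Theorem 1.** The rows $\theta_r$ are independent. Given them, draw independent values $R_r\sim\theta_r$. The network can be generated by letting each variable read $R_r$ from the row selected by its parents. Thus $w=E[F(R)\mid\theta]$, where $F$ is the difference of the indicator vectors of the configurations of $Pa(\mathbf Y)$ under the two interventions. In particular, $\|F\|^2\le2$.

Since $\theta_r\ge\eta E\theta_r$ entrywise, every function $g$ satisfies $\operatorname{Var}(g(R_r)\mid\theta_r)\ge\eta\operatorname{Var}g(R_r)$. Conditioning on $\theta_r$ therefore has squared $L^2$ norm at most $1-\eta$ on centered functions. By the standard tensorization of this bound (see [22]), the Hoeffding components satisfy
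$$w_S=E[F_S\mid\theta],\qquad E\|w_S\|^2\le(1-\eta)^{|S|}E\|F_S\|^2 .$$

Let $|S|<m-1$. The vector $E[w\mid\theta_r,\ r\in S]$ is obtained by replacing all other rows by their means. Every directed path from $X_i$ to $\mathbf Y$ has an intermediate vertex with no row in $S$. The mean table of that vertex has identical rows, so its incoming edges can be deleted. After these deletions $X_i$ is not a cause, and the conditional expectation vanishes. Thus $w_S=0$ whenever $|S|<m-1$, and orthogonality gives the first claim.

The two distributions of $\mathbf Y$ are within $\|w\|_1/2\le K^{d/2}\|w\|/2$ in total variation. Replacing one arm of the experiment by an independent copy of the other changes the rejection probability by at most $n$ times this amount. Taking expectations completes the proof. □

**Proof of Theorem 2.** *Step 1: reduction to one gradient.* For a block-affine $g$ with $\mathcal F_0$-measurable coefficients,
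$$E[\|g(\Delta)\|^2\mid\mathcal F_0]\le\sum_Ts^{|T|}\|g_T\|^2.\tag{A3}$$
Indeed, write $g=g^{(0)}+\sum_l\Delta_{p,l}g^{(l)}$, where the $g^{(l)}$ involve only earlier blocks. By (4), its second moment given $\mathcal F_{p-1}$ is at most $\|g^{(0)}\|^2+s\sum_l\|g^{(l)}\|^2$. Induction on $p$ gives (A3).

Collect all derivatives of $f$ in one vector $\Gamma=(s^{|T|/2}\partial_Tf)_T$. Put
$$\Psi=\|\Gamma(Z)\|^2,\qquad R=\|\nabla\Gamma(Z)\|/\|\Gamma(Z)\|,$$
using the Frobenius norm for the gradient. By (A3),
$$E[\|f(Z+\Delta)-f(Z)\|^2\mid\mathcal F_0]\le\Psi-\|f(Z)\|^2\le\sum_T|T|s^{|T|}\|\partial_Tf(Z)\|^2=sR^2\Psi .$$
If $sR^2\le1/2$, this shows that $\Psi\le2\|f(Z)\|^2$. By Chebyshev's inequality, the probability in the theorem is therefore at most $E\min(1,2sR^2/\varepsilon^2)$. By (A1), it suffices to show that
$$P(R>\lambda)\le C'H(f)/\lambda\tag{A4}$$
for an absolute constant $C'$.

*Step 2: rotation.* We use the rotation of [11] and a Gaussian projection as in [14]. Let $Z'$ and $\xi$ be further independent standard Gaussian vectors. Put $b=\frac12\log a$ and
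$$\varphi(\zeta)=\xi^\top\Gamma\big(Z\cos(b\zeta)+Z'\sin(b\zeta)\big).$$
The coordinates of the argument are independent and centered, with mean squared modulus $\cosh(2b\operatorname{Im}\zeta)$. Distinct monomials are therefore orthogonal. For $|\zeta|\le5/4$,
$$E|\varphi(\zeta)|^2=\sum_T\big(s+\cosh(2b\operatorname{Im}\zeta)\big)^{|T|}\|f_T\|^2\le\sum_Ta^{2|T|}\|f_T\|^2\le4 .$$
Here we used $1+a^{5/4}\le a^2$, and the last sum is the average of $\|f\|^2$ over the vertices of the cube.

The Poisson inequality on the disc of radius $5/4$ now gives $E\max_{|\zeta|\le1}|\varphi|^2\le36$. Given $Z$, the variable $\varphi(0)$ is centered Gaussian with variance $\Psi\ge\|f(Z)\|^2$. Hence $E\log|\varphi(0)|\ge E\log\|f(Z)\|-1$. The quantity $h$ of Lemma A1 thus satisfies
$$Eh\le1+\log3+E\log(2/\|f(Z)\|)\le6bH(f).$$
The last step uses $E\log(2/\|f(Z)\|)\ge0$, which follows from $E\|f(Z)\|^2\le4$.

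By rotation invariance, the law of $(\varphi(y),\varphi'(y))$ does not depend on $y\in\mathbb R$. Lemma A1 and Fubini's theorem give
$$P(|\varphi'(0)|>\lambda|\varphi(0)|)\le324\,bH(f)/\lambda.\tag{A5}$$

*Step 3: removing the projection.* Given $Z$, the bilinear form $\varphi'(0)=b\,\xi^\top\nabla\Gamma(Z)Z'$ has variance $b^2R^2\Psi$. Its fourth moment is at most nine times its squared variance. By the Paley–Zygmund inequality, $|\varphi'(0)|\ge bR\sqrt\Psi/2$ with probability at least $1/16$. Also $|\varphi(0)|>3\sqrt\Psi$ with probability less than $1/32$.

On $\{R>\lambda\}$, we therefore have $|\varphi'(0)|>(b\lambda/6)|\varphi(0)|$ with conditional probability at least $1/32$. Together with (A5), this proves (A4). □

To prove Theorems 3 and 5, we work in an *extended model*. There $Z$ is untruncated, and $X_j$ is generated from $\theta_j$ if that table is admissible and from $\theta_j^0$ otherwise. The effect is still defined by the last expression in (2). The event $\mathcal B=\{\|Z\|_\infty\le a\}$ has probability at least $1-2Me^{-a^2/2}\ge1/2$, and conditioning on it gives Definition 1. It thus suffices to bound the probability of failure together with $\mathcal B$, and to double the result.

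Let $\mathcal D$ be the event that the data are balanced before $p+1$. All generating tables are admissible. Conditioning in causal order shows that each configuration of at most $2d$ factors has probability at least $\eta^{2d}$. Chernoff's bound gives
$$P(\mathcal D^c)\le M^{2d}e^{-n_0/4}.\tag{A6}$$

**Lemma A3.** *In the extended model, let $X_i$ be a cause at distance $m$. Suppose that $Z=\rho Z^\circ+\Delta'$ and $Z^*=\rho Z^\circ+\Delta$, where $Z^\circ$ is standard Gaussian and $\mathcal F_0$-measurable, and $\rho\in[1/2,1]$. Suppose that $\Delta$ and $\Delta'$ satisfy (4) with $s\le1/4$. Assume that these vectors and the factor columns are jointly independent of the curves and errors. Put $w^*=w(\theta^0+\sigma Z^*)$. Then for $\varepsilon\in(0,1]$,*
$$P\Big(\mathcal D,\ \Big\|\sum_uw_u^*\hat\mu_u-\tau\Big\|>\varepsilon\|\tau\|\Big)\le\frac{C(m\sqrt s+n^{-1/2})}{\varepsilon}.$$

**Proof of Lemma A3.** Apply Theorem 2 at $Z^\circ$ to the two functions in Lemma A2, conditionally on the curves. Use the perturbations $\Delta/\rho$ and $\Delta'/\rho$ and the tolerance $\varepsilon/5$. By the triangle inequality, outside an event of probability $Cm\sqrt s/\varepsilon$,
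$$\Big\|\sum_uw_u^*\mu_u-\tau\Big\|\le\frac\varepsilon2\|\tau\|,\qquad\|w^*\|\le2\|w(\theta)\| .$$

Suppose that these inequalities and $\mathcal D$ hold, and condition on everything except the errors. The second moment of $\sum_uw^*_u(\hat\mu_u-\mu_u)$ is at most $4\nu^2\|w(\theta)\|^2/n_0$. Its norm therefore exceeds $\varepsilon\|\tau\|/2$ with probability at most $\min(1,U^2)$, where
$$U=\frac{4\nu\|w(\theta)\|}{\varepsilon\sqrt{n_0}\,\|\tau\|}.$$
By (1) and (A1), $E\min(1,U^2)\le8\nu/(\gamma\varepsilon\sqrt{n_0})$. □

**Proof of Theorem 3.** We may assume that $n\sigma^2$ exceeds a large constant, since otherwise the bound is trivial. As $\sigma^{-2}\ge\log(4M)$, (A6) then gives $P(\mathcal D^c)\le C/\sqrt n$.

Let $\mathcal F_j$ be generated by $Z$ and the first $j$ columns. Put $\Delta_j=(\hat\theta_j-\theta_j)/\sigma$ if $\theta_j$ is admissible and the data are balanced before $j$. Otherwise put $\Delta_j=0$. In the first case, given $\mathcal F_{j-1}$, the rows of $\hat\theta_j$ are independent multinomial averages of at least $n_0$ observations each. Thus (4) holds with $s=1/(\sigma^2n_0)$.

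On $\mathcal B\cap\mathcal D$ we have $\hat\theta=\theta^0+\sigma(Z+\Delta)$. Apply Lemma A3 with $\rho=1$ and $\Delta'=0$. □

**Proof of Theorem 4.** For $2\le j\le m$, let $A_j$ and $B_j$ be the sum and the difference of the two coordinates of $Z_j$, divided by $\sqrt2$. Then $\tau$ is a fixed nonzero vector times $\prod_jB_j$. Put
$$r=\frac1{10}\min\Big\{\frac1m,\frac1{\varepsilon\sigma\sqrt n}\Big\},\qquad \mathcal E_j=\{0<B_j\le r,\ |A_j|\le1,\ |B_l|>2r\text{ for all }l\ne j\}.$$
Since $P(|B_l|\le2r)\le2r$, independence of the tables gives $P(\mathcal E_j)\ge cr$.

Let $T_j$ multiply $B_j$ by $1+4\varepsilon\le2$. The sets $\mathcal E_j\cup T_j\mathcal E_j$ are disjoint for different $j$. On $\mathcal E_j$, the map $T_j$ stays inside the cube, has Jacobian at least one, and reduces the density by a factor of at most two.

The map changes two free entries by at most $2\sqrt2\,\varepsilon r\sigma$, and these entries stay in $[1/4,3/4]$. The Kullback–Leibler divergence between the two laws of the data is thus at most $43n\varepsilon^2r^2\sigma^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

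No vector has relative error at most $\varepsilon$ for both $\tau$ and $(1+4\varepsilon)\tau$. If $\pi(z)$ is the failure probability given $Z=z$, it follows that $\pi(z)+\pi(T_jz)\ge1/2$ on $\mathcal E_j$. Therefore
$$E\pi(Z)\ge\frac14\sum_jE\big[(\pi(Z)+\pi(T_jZ))1_{\mathcal E_j}\big]\ge c(m-1)r .\qquad\square$$

**Proof of Proposition 1.** By the PCP theorem [23], there is $\alpha>0$ for which the following problem is NP-hard: distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\alpha$ of the clauses. Take a formula with $r$ variables. Repeat its clause list until it has $\ell\ge4(r+1)/\alpha$ clauses.

Use the levels $0$ and $1$. Create roots $W_1,\dots,W_r,A_0$ with uniform base tables, and a chain $A_0\to\dots\to A_\ell\to\mathbf Y=2A_\ell-1$. The other parents of $A_l$ are the variables of clause $l$, and its base table is
$$P(A_l=1\mid A_{l-1},W)=\tfrac14+A_{l-1}g_l(W).$$
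Here $g_l=1/2$ if the clause is satisfied, and $g_l=1/4$ otherwise.

The effect of $A_0$ is $\tau=2E_W\prod_lg_l'(W)$, where the $g'_l$ are the perturbed contrasts. If $\eta$ is small, every permitted perturbation keeps $g'_l/g_l$ in $[2^{-\alpha/4},2^{\alpha/4}]$ and keeps all root probabilities above $1/4$. Hence $\tau/2\ge4^{-r}2^{-(1+\alpha/4)\ell}$ in the satisfiable case, and $\tau/2\le2^{-(1+3\alpha/4)\ell}$ in the other case.

These bounds differ by a factor of at least four, so an estimate with relative error $1/2$ separates them. Take $\sigma$ within a factor of two of its largest permitted value. The bound of Theorem 3 is then below $1/4$ for a polynomial $n$. The perturbation and the data can be simulated in polynomial time, with negligible error from finite precision. □

For the last proof, define the *strength* of a variable in a table as the largest distance between two rows whose configurations differ only in that variable. Let $\vartheta$ be a table on $S$. On $\mathcal A_\vartheta$, a set $T$ that omits a variable of strength greater than $4t$ cannot pass, as is seen by taking $A=T\cup S$. Each row of $\hat\theta_{j,\hat S_j}$ is an average of rows of $\hat\theta_{j,S}$. Therefore, on $\mathcal A_\vartheta$,
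$$\hat S_j\subseteq S,\qquad\text{every variable in }S\setminus\hat S_j\text{ has strength at most }4t,\qquad\|\hat\theta_{j,\hat S_j}-\vartheta\|_\infty\le(4d+1)t.\tag{A7}$$
The same reasoning applies to the mean curves of $\mathbf Y$.

**Lemma A4.** *If $c_1$ is small enough, then (6) has a unique bounded Lipschitz solution, and $\|\chi_S\|_\infty+\|D\chi_S\|_\infty\le Ct$. If $\xi$ is standard Gaussian and $\Omega\varsigma\ge1$, then for every table $\vartheta^\circ$ on $S$,*
$$\big\|E(\chi_S-D\chi_S)(\vartheta^\circ+\varsigma\xi)\big\|_\infty\le Ct\,e^{-(\Omega\varsigma)^2/4}.$$

**Proof of Lemma A4.** The dimension of the space of tables is at most $K^{d+1}$. Equip the bounded Lipschitz maps with the complete norm
$$\|\chi\|_*=\|\chi\|_\infty+\operatorname{Lip}(\chi)/\Omega .$$
For bounded measurable $g$, we have $\|Q_\Omega*g\|_*\le C\|g\|_\infty$.

The tables having a variable of strength at most $4t$ lie in a union $\mathcal W$ of at most $d$ slabs of the form $\{|\vartheta_l-\vartheta_{l'}|\le4t\}$. Integrating first in coordinate $l$ shows that the integrals of $|Q_\Omega|$ and $\|\nabla Q_\Omega\|/\Omega$ over any translate of such a slab are at most $C\Omega t$. So if $g$ vanishes outside $\mathcal W$, then $\|Q_\Omega*g\|_*\le C\Omega t\|g\|_\infty$.

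The map $D$ is affine, with linear part
$$(D_1\chi)(\vartheta)=E_\vartheta\Big[\big(\chi(\vartheta)-\chi(\hat\theta_{j,S})1\{\hat S_j=S\}\big)1_{\mathcal A_\vartheta}\Big]$$
at admissible tables. Outside $\mathcal W$, (A7) gives $\hat S_j=S$ on $\mathcal A_\vartheta$, so this has norm at most $t\operatorname{Lip}(\chi)\le\Omega t\|\chi\|_*$. On $\mathcal W$ it has norm at most $2\|\chi\|_\infty$. Hence
$$\|Q_\Omega*D_1\chi\|_*\le Cc_1\|\chi\|_*\le\tfrac12\|\chi\|_*$$
when $c_1$ is small. The contraction principle gives a unique solution, with $\|\chi_S\|_*\le C\|D0\|_\infty$. By (A7),
$$\|D0\|_\infty\le(4d+1)t+\max_{S'\subsetneq S}\|\chi_{S'}\|_\infty ,$$
where the maximum is zero for $S=\emptyset$. Induction on $|S|\le d$ gives the bounds $Ct$.

Let $\phi_\varsigma$ be the density of $\varsigma\xi$. By (6), $\chi_S-D\chi_S=Q_\Omega*D\chi_S-D\chi_S$. The expectation in the lemma thus has norm at most $Ct\|\phi_\varsigma*Q_\Omega-\phi_\varsigma\|_1$.

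Consider one dimension and rescale so that $\phi_\varsigma$ becomes the standard Gaussian density. The difference $g$ in this $L^1$ norm then has Fourier transform
$$\hat g(\omega)=e^{-\omega^2/2}\big(\hat Q(\omega/(\Omega\varsigma))-1\big),$$
which vanishes for $|\omega|\le\Omega\varsigma$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le Ce^{-(\Omega\varsigma)^2/4}.$$
Both kernels are products, so telescoping over the coordinates gives the general case. □

**Proof of Theorem 5.** Let $\mathcal A$ be the event that $\mathcal D$ holds, that $\mathcal A_{\theta_j}$ holds with $S=Pa(j)$ for every $j\le p$, and that the analogous event holds for $\mathbf Y$.

Given balanced earlier columns, a frequency errs by more than $t$ with probability at most $2e^{-2n_0t^2}$. A mean curve does so with probability at most $2e^{-n_0t^2/(4\nu^2)}$. There are at most $M^{2d+1}$ such quantities. If $C_1$ is large and $n\ge CL$, a union bound and (A6) give
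$$P(\mathcal B\setminus\mathcal A)\le\delta/8 .$$
On $\mathcal A$, the estimated graph is a subgraph of $\mathcal G$. This proves Statement 1.

For Statement 2, apply (1) to the difference of two unit vectors. It shows that some parent of $\mathbf Y$ has strength at most $4t$ with probability at most $4dt/\gamma$. Outside this event, $\hat S_{p+1}=Pa(\mathbf Y)$ on $\mathcal A$.

Put $\varsigma=2\sqrt L/\Omega$ and $\kappa=\varsigma^2/\sigma^2$. Then $t\le\varsigma\le CL/\sqrt n$. By the assumption on $n$, the number $\kappa$ is smaller than any prescribed constant. Write
$$Z=\sqrt{1-\kappa}\,Z^\circ+\sqrt\kappa\,\xi,\qquad\theta^\circ=\theta^0+\sigma\sqrt{1-\kappa}\,Z^\circ,$$
with independent standard Gaussian vectors $Z^\circ$ and $\xi$. Thus $\theta_j=\theta_j^\circ+\varsigma\xi_j$.

Let $I_1,\dots,I_p$ be Bernoulli variables of mean $e^{-L}$, independent of one another and of everything else. Let $\mathcal F_j$ be generated by $Z^\circ$, the first $j$ columns, and $(\xi_l,I_l)_{l\le j}$. Earlier columns depend only on earlier tables, so $\xi_j$ is independent of $\mathcal F_{j-1}$. The corrections for vertex $j$ are $\mathcal F_{j-1}$-measurable.

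Define an auxiliary table $\theta_j^*$ as follows, with $S=Pa(j)$.

- If the data are not balanced before $j$, put $\theta_j^*=\theta_j$.
- If they are balanced, $\theta_j$ is admissible and $\mathcal A_{\theta_j}$ holds, put $\theta_j^*=\tilde\theta_j$.
- In the remaining case, put $\theta_j^*=\theta_j+\chi_S(\theta_j)$.

By (A7) and Lemma A4, $\|\theta_j^*-\theta_j\|_\infty\le Ct$ in every case. When the data are balanced before $j$, the definition of $D$ gives
$$E[\theta_j^*\mid\mathcal F_{j-1},\xi_j]=\theta_j+(\chi_S-D\chi_S)(\theta_j).$$
Let $\beta_j=E[\theta_j^*\mid\mathcal F_{j-1}]-\theta_j^\circ$. Lemma A4 gives $\|\beta_j\|_\infty\le Cte^{-L}$, and $\beta_j=0$ in the unbalanced case. Put
$$\Delta_j=(\theta_j^*-\theta_j^\circ-e^LI_j\beta_j)/\sigma .$$
Then $E[\Delta_j\mid\mathcal F_{j-1}]=0$ exactly, and
$$E[\|\Delta_j\|^2\mid\mathcal F_{j-1}]\le C(\varsigma^2+t^2+t^2e^{-L})/\sigma^2\le C\kappa .$$
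Lemma A3 therefore applies with $\rho=\sqrt{1-\kappa}$, $\Delta'=\sqrt\kappa\,\xi$ and $s=C\kappa$.

All the $I_j$ vanish except with probability at most $pe^{-L}\le\delta/16$. Suppose that they vanish, that $\mathcal B\cap\mathcal A$ holds, and that $\hat S_{p+1}=Pa(\mathbf Y)$. Then $\theta^0+\sigma Z^*=\tilde\theta$, and the estimate in Lemma A3 equals $\tilde\tau$. In the model of Definition 1, the failure probability is thus at most
$$2\Big(\frac{CmL}{\varepsilon\sigma\sqrt n}+\frac{4dt}\gamma+\frac\delta8+\frac\delta{16}\Big).$$
This is at most $\delta$ under the stated condition on $n$. □
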